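\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Partially Observable Semi-Markov Games with Unequal Goals\\ May Have No Markov Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns finite-horizon partially observable semi-Markov games in which player 2 pays a reward to player 1, and each player minimizes the probability of missing a goal for the total payment. When the two goals coincide, Wen, Xia and Yu obtain a Nash equilibrium that depends only on the remaining horizon, the observed state and the filter. We show that the common goal cannot be dropped. For every positive horizon and every two distinct positive goals, however close, we construct a game with no Nash equilibrium of this form, even if the decision rules may change with the stage and equilibrium is required from one initial state only. The game is turn-based, with ten observable states, six hidden states and exponential sojourn times. Its data are rational up to the unit of reward. This gives a negative answer, within the class of Markov policies, to the nonzero-sum existence problem raised by those authors. In contrast, every finite model with exponential sojourn times has stationary $\varepsilon$-equilibria.
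\end{abstract}

\section{Introduction}\label{sec1}
Since \cite{shapley1953}, a central aim in the theory of stochastic games has been to find equilibria that depend only on the current state. Under the probability criterion, a player is judged by the probability that the accumulated reward misses a goal, and the state has to include the remaining goal. With this augmentation, stationary equilibria have been obtained for classes of completely observed discrete-time games, both zero-sum \citep{huang2017} and nonzero-sum \citep{huang2020}.

Under partial observation, the state is replaced by its conditional distribution \citep{ghosh2004}. If the reward is hidden as well, one uses the joint conditional distribution of the hidden state and the accumulated reward \citep{bauerle2017}. \cite{wen2025} apply this filter to finite-horizon partially observable semi-Markov games (POSMGs). Their two players share one goal, so the game is zero-sum, and they obtain a Nash equilibrium that is stationary in the remaining horizon, the observed state and the filter. Zero-sum stopping games of a similar kind have since been treated by \cite{bhabak2026}. \cite{wen2025} close by asking about the existence of equilibria in nonzero-sum games.

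Several negative results are known for nonzero-sum games with expected payoffs. \cite{levy2013a} and \cite{levy2015} construct discounted games without stationary equilibria, on uncountable state spaces. For continuous-time games of fixed duration with finitely many observed states, \cite{levy2021} gives an example without Markov equilibria whose data depend very irregularly on time. In that setting a public random signal always restores existence \citep{levy2013b}. These results leave open whether the failure can occur in a POSMG specified by finitely many numbers. It cannot occur for a given prior in a discounted discrete-time game with finitely many states, actions and public signals. There only countably many beliefs are reachable, and the existence theorem for countable state spaces applies \citep{federgruen1978}.

This paper shows that it does occur in continuous time, after a very small change to the problem of \cite{wen2025}. We keep their model and its single reward stream, and only let the goals $\lambda^1,\lambda^2>0$ of the two players differ. We construct two finite models with rational data, one for $\lambda^1<\lambda^2$ and one for $\lambda^1>\lambda^2$. At horizon $(\lambda^1+\lambda^2)/2$ and from a fixed initial state, the appropriate model has no Nash equilibrium in Markov policies. Hence, for a given horizon and given positive goals, all finite models have a Markov equilibrium if and only if the goals are equal (Theorem \ref{thm1}). A fresh public signal at each stage does not help, and the example also fits the $N$-person formulation for every $N\ge2$ (Remarks \ref{rem1} and \ref{rem2}). Approximate stationary equilibria do exist in all finite models (Theorem \ref{thm2}). We make no claim about exact equilibria in history-dependent policies.

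The underlying obstruction is that an infinite sequence of fair signs has no measurable product. Its use in game theory goes back to \cite{simon2003}, \cite{hellman2014} and the first example of \cite{levy2013a}, and we take from the last two the idea of a chain of biased matching and mismatching moves. We also use the classical embedding of linear maps in stochastic matrices \citep{turakainen1969}. Two further steps are needed here. First, a finite game must produce the infinite sequence itself. We store the first sojourn time in the filter and give the players strict incentives to read off its binary digits. Second, the players see the clock and may oscillate arbitrarily fast as time runs out, so the chain does not determine their actions time by time. We overcome this by placing geometrically growing waiting periods between the readings.

The paper is arranged as follows. Section \ref{sec2} describes the model with two goals. Section \ref{sec3} proves two preliminary lemmas. Section \ref{sec4} constructs the game and proves the main results, and Section \ref{sec5} concludes.

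\section{Partially Observable Semi-Markov Games with Two Goals}\label{sec2}
We use the model of \cite{wen2025},
\[
\{E_X\times E_Y,\ A(x),\ B(x),\ Q,\ Q_0,\ r\},
\]
and call it \emph{finite} when its components are as follows.
\begin{itemize}
\item The observable state space $E_X$, the hidden state space $E_Y$ and the action sets $A(x)$, $B(x)$ of players 1 and 2 are finite.
\item The sojourn times are exponential: for a transition probability $P$ and a positive function $\kappa$,
\[
Q(\theta,\{(x',y')\}\mid x,y,a,b)=\big(1-e^{-\kappa(x,y,a,b)\theta}\big)P(x',y'\mid x,y,a,b).
\]
\item $Q_0$ is the distribution of the initial hidden state, and $r(x,y,a,b)\ge0$ is the rate at which player 2 pays player 1.
\end{itemize}

Let $0=S_0<S_1<\cdots$ be the jump times, $\Theta_n=S_n-S_{n-1}$ the sojourn times and $(X_n,Y_n)$ the state at stage $n$. At time $S_n$ both players know the observable states and sojourn times so far, and all earlier actions. They choose actions that stay in force until $S_{n+1}$. A policy is a sequence of Borel stochastic kernels from observed histories to actions, and $\Pi^i$ is the set of policies of player $i$.

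Fix an initial state $x$, a horizon $t$ and goals $\lambda^1,\lambda^2$. Let $R_t$ be the total payment during $[0,t]$. The risks of the players are
\[
F^1(\pi^1,\pi^2)=\mathbb{P}^{\pi^1,\pi^2}(R_t\le\lambda^1),\qquad
F^2(\pi^1,\pi^2)=\mathbb{P}^{\pi^1,\pi^2}(R_t>\lambda^2).
\]
For $S_n\le t$, the filter $\mu_n\in\mathscr{P}(E_Y\times\mathbb{R}^2)$ is the conditional distribution of $Y_n$ and the remaining goals $(\lambda^1-R_{S_n},\lambda^2-R_{S_n})$, given the observed history. Thus $\mu_0=Q_0\otimes\delta_{(\lambda^1,\lambda^2)}$. After actions $(a,b)$ in state $x$, a sojourn time $\theta$ and a jump to $x'$, Bayes' rule gives
\[
\mu_{n+1}(\{y'\}\times C)\ \propto\ \sum_y\kappa e^{-\kappa\theta}P(x',y'\mid x,y,a,b)\,
\mu_n\big(\{y\}\times(C+(r\theta,r\theta))\big),
\]
where $\kappa$ and $r$ are evaluated at $(x,y,a,b)$.

\begin{definition}
(a) A policy is Markov if its decision rule at each stage $n$ is a Borel stochastic kernel $\phi_n(\cdot\mid t-S_n,X_n,\mu_n)$. It is stationary if $\phi_n$ does not depend on $n$.\\
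(b) A pair $(\pi^1,\pi^2)$ is an $\varepsilon$-equilibrium if neither player $i$ can lower $F^i$ by more than $\varepsilon$ by changing to another policy in $\Pi^i$. It is a Nash equilibrium if this holds with $\varepsilon=0$. A Markov equilibrium is a Nash equilibrium consisting of Markov policies.
\end{definition}

If $\lambda^1=\lambda^2$, then $F^2=1-F^1$ and we recover the zero-sum game. Theorem 3(b) of \cite{wen2025} then gives a stationary Nash equilibrium, provided that there are almost surely finitely many jumps within the horizon. This condition holds in every finite model. Their equilibrium works for all initial conditions at once. Our definition asks for one initial condition only, which makes a nonexistence result stronger.

\section{Preliminaries}\label{sec3}
We first explain how a filter can perform linear arithmetic. Let $E_Y=\{0,1,\ldots,5\}$, and let $\|\cdot\|$ denote the maximum norm on $\mathbb{R}^5$ and its operator norm. Define $\zeta:E_Y\to\mathbb{R}^5$ by $\zeta_k(y)=\I_{\{y=k\}}-\frac16$, so that $\|\zeta(y)\|\le1$. For $\|z\|\le\frac1{30}$ put
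\[
\nu_z(k)=\tfrac16+z_k\quad(1\le k\le5),\qquad \nu_z(0)=\tfrac16-(z_1+\cdots+z_5).
\]

\begin{lemma}\label{lem1}
Let $\|z\|\le\frac1{30}$, and let $M$ be a linear map with $\|M\|\le\frac1{30}$.\\
(a) $\nu_z$ is a probability distribution on $E_Y$ under which $\zeta$ has mean $z$.\\
(b) If $Y$ has distribution $\nu_z$ and, given $Y$, $Y'$ has distribution $\nu_{M\zeta(Y)}$, then $Y'$ has distribution $\nu_{Mz}$.
\end{lemma}
\begin{proof}
Part (a) is immediate from the formulas. Part (b) follows from (a), because $z\mapsto\nu_z$ is affine.
\end{proof}

Next we isolate the obstruction. For $\xi\in[-1,1)$ define
\[
\xi_0=\xi,\qquad\sigma_m=\sgn\xi_m,\qquad\xi_{m+1}=2\xi_m-\sigma_m\qquad(m\ge0),
\]
with $\sgn0=1$. Let $\mathsf{P}$ be the uniform distribution on $[-1,1)$ and $\mathsf{E}$ its expectation. Under $\mathsf{P}$, the $\sigma_m$ are independent fair signs, and $\xi_{m+1}$ is uniform and independent of $\sigma_0,\ldots,\sigma_m$. For $n\ge1$ put
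\[
\rho_n=\begin{cases}\sigma_m&\text{if }n=5^m\text{ for some }m\ge0,\\ 1&\text{otherwise.}\end{cases}
\]
For a function $U(\tau,\xi)$ we write $\bar U(\tau,\xi)=\tau^{-1}\int_0^\tau U(u,\xi)\,du$.

\begin{lemma}\label{lem2}
Let $\tau_0>0$, and let $\Gamma\subset[-1,1)$ be a Borel set with $\mathsf{P}(\Gamma)>0$. There are no Borel functions $U_n:(0,\tau_0]\times[-1,1)\to[-1,1]$, $n\ge2$, with both of the following properties.\\
(a) If $n>5^m$, then $U_n$ depends on $\xi$ only through $\xi_{m+1}$.\\
(b) For almost all $\xi\in\Gamma$, all $n\ge2$ and almost all $\tau\in(0,\tau_0]$,
\begin{equation}\label{gate}
\rho_n\bar U_{n+1}\le\tfrac34\ \Longrightarrow\ U_n=-1,\qquad
\rho_n\bar U_{n+1}\ge\tfrac78\ \Longrightarrow\ U_n=1.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that such functions exist, and fix a $\xi$ for which (b) holds. We derive three rules. All intervals in them are assumed to lie in $(0,\tau_0]$, and equalities on intervals hold almost everywhere.

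\emph{Rule 1. If $\rho_n\bar U_{n+1}(\alpha)\le0$, then $U_n=-1$ on $[\alpha,4\alpha]$.} Indeed, $\rho_n\bar U_{n+1}(\tau)\le(\tau-\alpha)/\tau\le\frac34$ on this interval.

\emph{Rule 2. If $\rho_n=1$, $\alpha'\ge4\alpha$ and $U_{n+1}=-1$ on $[\alpha,\alpha']$, then $U_n=-1$ on $[2\alpha,4\alpha']$.} The length of $[\alpha,\alpha']\cap[0,\tau]$ is at least $\tau/2$ for $2\alpha\le\tau\le\alpha'$, and at least $3\alpha'/4\ge\tau/8$ for $\alpha'\le\tau\le4\alpha'$. In both cases $\bar U_{n+1}(\tau)\le1-\frac28=\frac34$.

\emph{Rule 3. If $U_{n+1}$ equals a constant $\epsilon\in\{-1,1\}$ on $[\alpha,\alpha']$, then $U_n=\rho_n\epsilon$ on $[16\alpha,\alpha']$.} On this interval $\epsilon\bar U_{n+1}(\tau)\ge1-2\alpha/\tau\ge\frac78$, so one of the implications in (\ref{gate}) applies.

Now let $m\ge1$, $N=5^m$ and $\alpha=4^{-4N}\tau_0$, and consider the event
\[
H_m=\{\xi:\ \sigma_{m+1}\bar U_{5N+1}(\alpha,\xi)\le0\}.
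\]
By (a), $\bar U_{5N+1}(\alpha,\cdot)$ is a function of $\xi_{m+2}$, so it is independent of $\sigma_{m+1}$. Hence $\mathsf{P}(H_m)\ge\frac12$. Moreover, $H_m$ is determined by $\xi_{m+1}$, so it is independent of $\sigma_0,\ldots,\sigma_m$.

For almost all $\xi\in\Gamma\cap H_m$, Rule 1 gives $U_{5N}=-1$ on $[\alpha,4\alpha]$. Since $\rho_n=1$ for $N<n<5N$, we can apply Rule 2 a total of $4N-1$ times. This yields
\[
U_{N+1}=-1\quad\text{on }[2^{4N-1}\alpha,4^{4N}\alpha]=[2^{-4N-1}\tau_0,\tau_0].
\]
Applying Rule 3 for $n=N,N-1,\ldots,2$, we obtain
\begin{equation}\label{parity}
U_2=-\sigma_1\cdots\sigma_m\quad\text{on }[\tau_0/32,\tau_0].
\end{equation}

Let $f(\xi)$ be $\I_\Gamma(\xi)$ times the average of $U_2(\cdot,\xi)$ over $[\tau_0/32,\tau_0]$. This function does not depend on $m$. Let $\mathscr{G}_m$ be the $\sigma$-algebra generated by $\sigma_0,\ldots,\sigma_{m-1}$. By (\ref{parity}),
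\[
\mathsf{P}(\Gamma\cap H_m)=-\mathsf{E}[f\,\sigma_1\cdots\sigma_m\,\I_{H_m}].
\]
The expectation vanishes if $f$ is replaced by $\mathsf{E}[f\mid\mathscr{G}_m]$, because $\sigma_m$ is then independent of all the other factors. By martingale convergence,
\[
\mathsf{P}(\Gamma\cap H_m)\le\mathsf{E}\big|f-\mathsf{E}[f\mid\mathscr{G}_m]\big|\to0\qquad(m\to\infty).
\]
On the other hand, $H_m$ is independent of $\mathscr{G}_m$, so
\[
\mathsf{P}(\Gamma\cap H_m)\ge\tfrac12\mathsf{P}(\Gamma)-\mathsf{E}\big|\I_\Gamma-\mathsf{P}(\Gamma\mid\mathscr{G}_m)\big|\to\tfrac12\mathsf{P}(\Gamma)>0.
\]
This is a contradiction.
\end{proof}

\section{The Example and the Main Results}\label{sec4}
We construct two finite models $\mathcal{M}_<$ and $\mathcal{M}_>$, which differ only in their probabilities of absorption. The players move alternately, and each move consists of a report and a bet. The reports operate on a vector
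\[
z=(v,c,l,p,h)\in\mathbb{R}^5
\]
stored in the filter. Here $v$ is a unit, $c$ counts down to the next reading, and $l$ is the number of stages from that reading to the following one. The coordinate $p$ holds the unread digits of $\xi$, and $h$ is the size of the bets. In equilibrium, the bets will have to obey (\ref{gate}).

\medskip\noindent\textbf{States and rewards.}
Let $E_Y=\{0,\ldots,5\}$ and
\[
E_X=\{x_*\}\cup D\cup\{\partial_0,\partial_1,\partial_2\},\qquad D=\{1,2\}\times\{-1,0,1\}.
\]
The state $\partial_j$ is absorbing and has reward rate $j$. All other states have reward rate 1. We set $\kappa=2$ at $(x,y)=(x_*,2)$ and $\kappa=1$ elsewhere. Outside $D$, each player has a single action.

\medskip\noindent\textbf{The first jump.}
The game starts in $x_*$, with $Q_0(1)=\frac45$ and $Q_0(2)=\frac15$. The next observable state is $(1,0)$. The next hidden state has distribution $\nu_z$ with $z=\frac1{120}(1,0,4,\pm1,\frac14)$, where the minus sign is used exactly when $y=2$.

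\medskip\noindent\textbf{Actions.}
In state $(i,\beta)\in D$, player $i$ is the \emph{mover}, and the other player has a single action. The mover chooses a report $d\in\{-1,0,1\}$ and a bet $g\in\{-1,1\}$. We say that the mover \emph{waits} if $d=0$ and \emph{reads} otherwise. Put $\chi(0)=1$ and $\chi(\pm1)=\pm1$. Define linear maps of norm at most $\frac1{30}$ by
\begin{align*}
M_0z&=\tfrac1{150}\,(v,\ c-v,\ l,\ p,\ h),\\
M_dz&=\tfrac1{150}\,(v,\ l-v,\ 5l,\ 2p-dv,\ h/5)\qquad(d=\pm1).
\end{align*}
The \emph{stakes} of the mover and of the other player are the linear forms
\[
w^i(z)=|d|(3v-6c)+dp,\qquad
w^{3-i}(z)=\begin{cases}\chi(d)\,g\,h&\text{if }\beta=0,\\ \frac45\beta h&\text{if }\beta=\pm1.\end{cases}
\]
Both are bounded in absolute value by $10\|z\|$.

\medskip\noindent\textbf{Transitions from $D$.}
From $((i,\beta),y)$ under the action $(d,g)$, the next hidden state has distribution $\nu_{M_d\zeta(y)}$. Independently, the next observable state is
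\[
(3-i,0)\ \text{ with probability }\tfrac{2+g}8,\qquad
(3-i,\chi(d))\ \text{ with probability }\tfrac{2-g}8.
\]
The remaining probability $\frac12$ goes to the absorbing states. With the stakes evaluated at $\zeta(y)$, the probabilities of $\partial_0$ and $\partial_2$ are
\[
\begin{array}{c|cc}
&\partial_0&\partial_2\\ \hline
\mathcal{M}_<&(10-w^1)/80&(10-w^2)/80\\
\mathcal{M}_>&(10+w^2)/80&(10+w^1)/80
\end{array}
\]
Each entry lies in $[0,\frac14]$, and $\partial_1$ receives the rest. This completes the construction.

\medskip
Until Theorem \ref{thm1}, fix distinct goals $\lambda^1,\lambda^2>0$ and the horizon $t=(\lambda^1+\lambda^2)/2$. We use $\mathcal{M}_<$ if $\lambda^1<\lambda^2$ and $\mathcal{M}_>$ otherwise. We call $s_0=\min\{\lambda^1,\lambda^2\}$ the \emph{deadline}, and write $s_n=s_0-S_n$.

\begin{lemma}\label{lem3}
Under every pair of policies, the following hold.\\
(a) If $X_n\in D$ and $S_n\le t$, then $\mu_n=\nu_{z_n}\otimes\delta_{(\lambda^1-S_n,\lambda^2-S_n)}$, where
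\begin{equation}\label{filter}
z_1=\tfrac1{120}\big(1,0,4,\xi,\tfrac14\big),\qquad
\xi=\frac{2e^{\Theta_1}-1}{2e^{\Theta_1}+1},\qquad z_{n+1}=M_{d_n}z_n,
\end{equation}
and $d_n$ is the report at stage $n$.\\
(b) There are constants $C^i$, independent of the policies, such that $F^i=C^i-G^i/80$, where
\begin{equation}\label{gain}
G^i=\mathbb{E}\sum_{n\ge1}\I_{\{X_n\in D,\ S_{n+1}\le s_0\}}\,w^i_n(z_n)
\end{equation}
and $w^i_n$ is the stake of player $i$ determined by the state and action at stage $n$.
\end{lemma}
\begin{proof}
(a) The reward rate is 1 before absorption, which gives the remaining goals. Given $\Theta_1=\theta$, the odds of $Y_0=1$ against $Y_0=2$ are $\frac45e^{-\theta}:\frac25e^{-2\theta}=2e^\theta:1$. This gives $z_1$. In $D$, neither the sojourn time nor the probability of moving to a given state of $D$ depends on the hidden state. Observing such a jump therefore reveals nothing about $Y_n$, and Lemma \ref{lem1}(b) gives the recursion.

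(b) If the game is absorbed in $\partial_j$ at time $S$, then $R_t=t+(j-1)(t-S)^+$. The goals are $t\pm(t-s_0)$, and $S$ has no atoms. Put $q_j=\mathbb{P}(S\le s_0,\text{ absorption in }\partial_j)$. Then
\[
(F^1,F^2)=\begin{cases}(q_0,\ q_2)&\text{if }\lambda^1<\lambda^2,\\ (1-q_2,\ 1-q_0)&\text{if }\lambda^1>\lambda^2.\end{cases}
\]
Decompose $q_j$ according to the stage of absorption, and use the table. The constant terms $10/80$ contribute an amount independent of the policies, since in $D$ the sojourn rate is always 1 and the absorption probability is always $\frac12$. Given the observed history, the action and the next sojourn time are independent of $Y_n$. So $\zeta(Y_n)$ can be replaced by its conditional mean $z_n$, which proves (\ref{gain}).
\end{proof}

Thus player $i$ maximizes the \emph{gain} $G^i$. By Lemma \ref{lem3}(a), a Markov decision rule acts in $D$ as a Borel function of $(s_n,X_n,z_n)$. Against a Markov opponent, player $i$ therefore faces a Markov decision process with finite action sets, bounded stakes and a geometrically bounded number of stages. Let $W^i_n(s,x,z)$ be its optimal gain from stage $n$ onward. The \emph{value of an action} is the best gain obtainable when that action is used first.

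We use the optimality principle in the following form. By the Bellman equation, the gain of a policy equals the optimal gain minus the expected sum of the nonnegative shortfalls of the chosen actions. Hence, in a Markov equilibrium, almost surely at every stage before the deadline,
\begin{equation}\label{principle}
\begin{gathered}
\text{the mover uses only actions of maximal value, and}\\
\text{the conditional expected remaining gain of player $i$ is }W^i_n(s_n,X_n,z_n).
\end{gathered}
\end{equation}

From now on we normalize the coordinates and write $z=v\,(1,c,l,p,h)$ with $v>0$. A \emph{normalized stake} is a stake evaluated at $(1,c,l,p,h)$. Consider a stage with time $s>0$ left before the deadline. Its stake is counted in (\ref{gain}) with probability $1-e^{-s}$. The stake $k$ stages later is counted with a probability that does not depend on the policies and is at most $2^{-k}(1-e^{-s})$. By then $v$ has been divided by $150^k$. Hence, if gains are measured in units of $v(1-e^{-s})$,
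\begin{equation}\label{weights}
\begin{gathered}
\text{the current normalized stake has weight }1,\\
\text{and the one $k$ stages later has weight at most }300^{-k}.
\end{gathered}
\end{equation}

Call $z$ \emph{regular} if $c\ge0$ and $l\ge4$ are integers, $|p|\le1$, $h=1/l$, and either $c\ge1$ or $|p|\ge1/l$. The \emph{honest} report is $d=0$ if $c\ge1$, and $d=\sgn p$ if $c=0$.

\begin{lemma}\label{lem4}
Let $s>0$ and let $z$ be regular. Against any Markov opponent, every action of maximal value has the honest report.
\end{lemma}
\begin{proof}
After $k\ge1$ arbitrary reports, starting with the current one, the normalized coordinates satisfy
\[
c_k\ge-k,\qquad|p_k|\le3^k,\qquad0<h_k\le1/l.
\]
A mover's normalized stake at that stage is thus at most $3+6k+3^k\le12^k$. If the current report is a reading, then $c_k\ge l-k$, and the bound improves to
\[
(12^k-6l)^+\le\frac{144^k}{24\,l}.
\]
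A non-mover's normalized stake has absolute value at most $1/l$. Also, a player who always waits in the future has stake zero at all his or her own later turns. Now
\[
\sum_{k\ge1}\Big(\frac{12}{300}\Big)^k=\frac1{24},\qquad
\sum_{k\ge1}\Big(\frac{144}{300}\Big)^k<1,\qquad
\sum_{k\ge1}300^{-k}=\frac1{299}.
\]
By (\ref{weights}), the value of any action differs from its current normalized stake by less than $\frac1{20}$. For a reading, the difference is less than $\frac1{20l}$.

If $c\ge1$, waiting has normalized stake 0, while reading has normalized stake at most $-2$. If $c=0$, waiting, honest reading and dishonest reading have normalized stakes $0$, $3+|p|$ and $3-|p|$, and $2|p|\ge2/l$. In both cases the honest report is strictly better, whatever the bets.
\end{proof}

Let $z_n(\xi)$ be the sequence (\ref{filter}) generated by honest reports. It is defined for every $\xi\in[-1,1)$. With $l_m=4\cdot5^m$, induction gives
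\begin{equation}\label{honest}
z_n(\xi)=\frac{150^{1-n}}{120}\Big(1,\ 5^m-n,\ l_m,\ \xi_m,\ \frac1{l_m}\Big)
\qquad(5^{m-1}<n\le5^m,\ m\ge0).
\end{equation}
Thus the readings take place at the stages $5^m$, and $\chi(d_n)=\rho_n$. A digit that has been read leaves no trace in later values of the filter.

The function $\Theta_1\mapsto\xi$ in (\ref{filter}) is an increasing diffeomorphism of $(0,\infty)$ onto $(\frac13,1)$. Choose $k\ge1$ so large that $\xi<\frac13+2^{-k}/12$ implies $\Theta_1<s_0/2$. Define
\[
\Gamma=\big\{\xi\in\big(\tfrac13,\tfrac13+2^{-k}/12\big):\ |\xi_m|\ge1/l_m\text{ for all }m\ge0\big\}.
\]
For $\xi\in\Gamma$, all the vectors $z_n(\xi)$ are regular. On the interval in this definition we have $\xi_m=(-1)^m/3+2^m(\xi-\frac13)$ for $m\le k$, so $|\xi_m|>\frac14\ge1/l_m$ for these $m$. Since $\mathsf{P}(|\xi_m|<1/l_m)=1/l_m$, it follows that
\begin{equation}\label{positive}
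\mathsf{P}(\Gamma)\ge\frac{2^{-k}}{24}-\sum_{m>k}\frac1{l_m}=\frac{2^{-k}}{24}-\frac{5^{-k}}{16}>0.
\end{equation}

Finally, introduce the new clock
\[
\tau(s)=e^s-1-s,\qquad\tau_0=\tau(s_0/2).
\]
Let $i_n$ be the mover at stage $n$, so that $i_n=1$ exactly when $n$ is odd. Given a pair of Markov policies, let $U_n(\tau(s),\xi)$ be the mean of $\chi(d)g$ under the mover's stage-$n$ decision rule at $(s,(i_n,0),z_n(\xi))$. This defines $U_n$ for $n\ge2$, $0<s\le s_0/2$ and $\xi\in[-1,1)$.

\begin{lemma}\label{lem5}
If the pair is a Markov equilibrium, then the functions $U_n$ have properties (a) and (b) of Lemma \ref{lem2}.
\end{lemma}
\begin{proof}
The functions are Borel and take values in $[-1,1]$. Property (a) follows from (\ref{honest}).

For (b), we first determine which states are reached. By Lemma \ref{lem4}, (\ref{principle}) and induction, all reports before the deadline are almost surely honest on $\{\xi\in\Gamma\}$. So $z_n=z_n(\xi)$ at those stages. On this event $s_1>s_0/2$, and each of the two successors in $D$ has probability at least $\frac18$, whatever the bet. Hence, for almost every $\xi\in\Gamma$ and every $n\ge2$, both states $(i_n,0)$ and $(i_n,\rho_{n-1})$ are reached at stage $n$, with $s_n$ having a positive density on $(0,s_0/2]$. At both states, and for almost all such $\xi$ and $s_n$, statement (\ref{principle}) holds and all further reports before the deadline are almost surely honest.

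Fix $n\ge2$, and write $i=i_n$, $j=3-i$ and $z'=z_{n+1}(\xi)=v'(1,c',l',p',h')$. The mover's current stake does not involve the bet. So, with the honest report, the value of $g=1$ minus the value of $g=-1$ is
\begin{equation}\label{diff}
\frac14\int_0^se^{-(s-u)}\Big[W^i_{n+1}\big(u,(j,0),z'\big)-W^i_{n+1}\big(u,(j,\rho_n),z'\big)\Big]\,du.
\end{equation}
For almost all $u$, both terms in the bracket are equilibrium gains with honest reports. We compare them in three parts.
\begin{itemize}
\item The stakes of player $i$ as a mover form the same deterministic sequence in both terms, and are counted with the same probabilities. They cancel.
\item At stage $n+1$, player $i$ is the non-mover. The mean normalized stake is $h'U_{n+1}(\tau(u),\xi)$ in the first term and $\frac45\rho_nh'$ in the second.
\item By (\ref{weights}), the later non-mover stakes contribute at most $h'/299$ in absolute value to each term, in units of $v'(1-e^{-u})$.
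\end{itemize}
The bracket therefore equals
\[
v'h'(1-e^{-u})\Big[U_{n+1}(\tau(u),\xi)-\tfrac45\rho_n+\eta(u)\Big],\qquad|\eta(u)|\le\tfrac2{299}.
\]
Since $e^u(1-e^{-u})=\tau'(u)$, the difference (\ref{diff}) multiplied by $\rho_n$ is a positive multiple of
\[
\rho_n\bar U_{n+1}(\tau(s),\xi)-\tfrac45+\bar\eta,\qquad\text{where }|\bar\eta|\le\tfrac2{299}.
\]
This number is negative if $\rho_n\bar U_{n+1}\le\frac34$ and positive if $\rho_n\bar U_{n+1}\ge\frac78$. By (\ref{principle}), the mover chooses $\rho_ng=-1$ in the first case and $\rho_ng=1$ in the second. As $\chi(d)=\rho_n$, this is (\ref{gate}).
\end{proof}

We can now show that the common goal is necessary for a general existence theorem in Markov policies.

\begin{theorem}\label{thm1}
(a) Let $0<\lambda^1<\lambda^2$. The model $\mathcal{M}_<$, started in $x_*$ with horizon $(\lambda^1+\lambda^2)/2$, has no Markov equilibrium. The same holds for $\mathcal{M}_>$ when $0<\lambda^2<\lambda^1$.\\
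(b) Fix a horizon $t>0$ and goals $\lambda^1,\lambda^2>0$. Every finite model has a Markov equilibrium from every initial state if and only if $\lambda^1=\lambda^2$. The same is true for stationary equilibria.
\end{theorem}
\begin{proof}
(a) By Lemma \ref{lem5} and (\ref{positive}), a Markov equilibrium would yield functions that Lemma \ref{lem2} rules out.

(b) For equal goals, a stationary equilibrium exists by Theorem 3(b) of \cite{wen2025}. For unequal goals, multiply the reward rates of the appropriate model by $K=(\lambda^1+\lambda^2)/(2t)$. The resulting game is equivalent to the original model with goals $\lambda^1/K$ and $\lambda^2/K$. Their mean is $t$, so (a) applies.
\end{proof}

\begin{remark}\label{rem1}
Part (a) remains true if each decision rule may also use a public random signal drawn afresh at that stage. Only one player has a choice in each state. Averaging the rules over the signal therefore changes neither the risks of the pair nor the risks of deviations that ignore the signal. An equilibrium with signals would thus give a Markov equilibrium without them.
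\end{remark}

\begin{remark}\label{rem2}
In the nonzero-sum problem proposed by \cite{wen2025}, each player minimizes the probability that his or her own reward does not exceed a goal. To put the example in this form, give player 2 the reward rate $2-r\ge0$ and the goal $2t-\lambda^2$. The risk of player 2 becomes $\mathbb{P}(R_t\ge\lambda^2)$. This equals $F^2$, because the only atom of $R_t$ is at $t\ne\lambda^2$. Adding players with a single action gives a game without Markov equilibria for every $N\ge2$.
\end{remark}

The failure concerns exact equilibria only, as a standard truncation argument shows.

\begin{theorem}\label{thm2}
For every finite model, every $T>0$ and every $\varepsilon>0$, there is a pair of stationary policies that is an $\varepsilon$-equilibrium for all horizons $t\le T$, all initial states and all pairs of goals.
\end{theorem}
\begin{proof}
The triple $(t-S_n,X_n,\mu_n)$ is a controlled Markov chain. By conditioning on the last stage before the horizon, $F^i$ is the expected sum, over the stages with $S_n\le t$, of the costs
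\[
c^1=\int e^{-\kappa u}\,\I_{\{ru\le\ell^1\}}\,\mu(dy,d\ell),\qquad
c^2=\int e^{-\kappa u}\,\I_{\{ru>\ell^2\}}\,\mu(dy,d\ell).
\]
Here $(u,x,\mu)$ is the current triple, $\ell=(\ell^1,\ell^2)$ is the pair of remaining goals, and $\kappa,r$ are evaluated at $(x,y,a,b)$.

For $\delta>0$, define $\tilde F^i$ by keeping the cost at stage $n$ only if $\Theta_1,\ldots,\Theta_n>\delta$. Let $\bar\kappa=\max\kappa$. For all policies,
\begin{equation}\label{trunc}
0\le F^i-\tilde F^i\le\sum_{n\ge0}\mathbb{P}(S_n\le t,\ \Theta_{n+1}\le\delta)\le(1+\bar\kappa T)\bar\kappa\delta.
\end{equation}
Choose $\delta$ so that the last expression is at most $\varepsilon$.

In the modified game, every transition that continues play lowers $u$ by more than $\delta$. We define decision rules and continuation costs successively for $u$ in $[0,\delta]$, $(\delta,2\delta]$, and so on. At each triple, consider the bimatrix game whose costs are $c^i$ plus the expected continuation cost, which is already defined. Its entries are Borel in the triple. The Nash correspondence of bimatrix games has a closed graph and nonempty compact values, so it has a Borel selection \citep{kuratowski1965}. We use the selected equilibrium as the pair of decision rules, and its costs as the continuation costs.

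These rules do not depend on the stage. The modified game has boundedly many stages, so by backward induction they form a Nash equilibrium for $(\tilde F^1,\tilde F^2)$ from every triple. By (\ref{trunc}), they form an $\varepsilon$-equilibrium for $(F^1,F^2)$.
\end{proof}

\section{Conclusion}\label{sec5}
With a common goal, the remaining horizon, the observed state and the filter carry enough information for equilibrium play in a finite-horizon POSMG. We have shown that this can fail for any two distinct positive goals, even in a finite turn-based model with exponential sojourn times and a single initial state. Stationary approximate equilibria still exist in finite models. A general existence theorem for exact nonzero-sum equilibria must therefore let the players remember more than the filter and the stage.

Our construction stores its arithmetic in a distribution over six hidden states, and it relies on exact cancellations. We do not know whether two hidden states suffice, or whether a completely observed finite model with unequal goals can lack a Markov equilibrium. We also do not know whether nonexistence can persist under all small perturbations of the data.

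\end{document}
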